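# Sub-Logarithmic Time Identification in Sparse Unstable Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for identifying a $p$-dimensional linear system with $s$ interactions per coordinate typically ask for at least order $s\log p$ time steps. An unstable system can hardly be observed that long, because its state grows exponentially in the meantime.

We show that instability makes a much shorter trajectory sufficient. On every strongly connected network of bounded degree, with explosive dynamics and generic real weights, order $\sqrt{\log p}$ steps are necessary and sufficient to identify almost all rows of the transition matrix. The estimator runs in polynomial time. For random sparse networks, which may have both stable and explosive modes, the time needed to identify the whole matrix has order $s+\sqrt{s\log p}$. Without self-interactions the sharp threshold is $s+\sqrt{2s\log p/\log\rho}$, where $\rho>1$ is the coupling strength. With self-interactions and $s=o(\log p)$, a logarithmic capacity replaces $\rho$.

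*Keywords:* Unstable Systems; Sparse Transition Matrices; High-Dimensional Autoregression; Sharp Thresholds; Logarithmic Capacity

## 1 Introduction

Consider the problem of estimating $A_0\in\mathbb R^{p\times p}$ from one trajectory of
$$x(t+1)=A_0x(t)+w(t+1).\tag{1}$$
Faradonbeh, Tewari and Michailidis [1] obtained finite time bounds for least squares when $A_0$ is unstable. Unit roots and nearly optimal rates were treated in [2,3]. These results need at least $p$ observations, unless linear restrictions on $A_0$ are known in advance [4]. The applications that motivate [1], namely stabilization, bubbles and hyperinflation, offer very few observations. Accordingly, [1] closes by proposing the sparse high-dimensional problem.

For stable sparse systems, regularized estimators succeed once the time length is of order $s\log p$ or $s^2\log p$ [5,6]. Order $\log p$ is necessary and sufficient for stationary linear diffusions on networks of bounded degree [7,8], and it suffices for entrywise estimation of symmetric dynamics [9]. For unstable diffusions, support recovery from order $s^3\log p$ samples is proved in [10] under an assumed restricted curvature condition. To our knowledge, no published guarantee for an unknown support goes below $\log p$.

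This paper shows that $\log p$ is the wrong order for unstable systems, and finds the right one. The weights are unknown real numbers throughout.

1. For explosive systems on an arbitrary strongly connected network of bounded degree, the identification time has order $\sqrt{\log p}$ (Theorem 1).
2. For random networks with growing degree, upper and lower bounds are given by one explicit $n\times n$ matrix (Theorem 2). They yield the order $s+\sqrt{s\log p}$ and the sharp thresholds stated above (Corollary 1).

The gain matters because the state grows exponentially. For bounded degree, it remains of size $p^{o(1)}$ during our experiment, whereas waiting $\log p$ steps lets it reach a power of $p$.

In sparse regression, each sample is worth about half the logarithm of its signal to noise ratio [11]. In (1) this ratio grows exponentially, which suggests that $n$ steps carry information of order $n^2$. That count is wrong in fixed dimension, and for diagonal matrices, since the same few exploding modes are then observed repeatedly. The main difficulty is to prove that every relevant sparse combination of coordinates sees order $n$ distinct exploding directions.

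On general networks we do this by making quantitative two ideas from control theory: structural controllability [12], and rank bounds based on graph distances [13]. On random networks we count non-backtracking walks, contracting vertices of degree two as in [14]. A small ball inequality [15,16] then gives identification.

Section 2 describes the estimator and the tools. Section 3 states the results, first for explosive systems and then for general ones. The proofs are in the appendices.

### 1.1 Notations

A prime denotes transposition, $e_j$ is a standard basis vector, and $a_i'$ is row $i$ of $A_0$. Singular values $\sigma_j$ and eigenvalues $\lambda_j$ of symmetric matrices are in decreasing order. For matrices, $\|\cdot\|_2$ is the operator norm. A vector is $m$-sparse if it has at most $m$ nonzero entries, and always $m=2s+2$.

Limits are taken as $p\to\infty$. Positive constants $c,C$, and those in $O(\cdot)$, depend only on the parameters declared fixed. They may change between occurrences.

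## 2 Problem Formulation and Preliminaries

The states $x(0),\dots,x(n)$ are observed. Let $X$ be the $n\times p$ matrix with rows $x(0)',\dots,x(n-1)'$. We estimate $a_i$ by a vector $\hat a_i$ with the fewest nonzero entries among all $b\in\mathbb R^p$ such that
$$\|b\|_\infty\le n,\qquad \max_{0\le t<n}|x_i(t+1)-b'x(t)|\le e^{\sqrt n}.\tag{2}$$
If there is no such $b$, put $\hat a_i=0$. These rows form $\hat A$. The procedure uses no parameter of the model, and each candidate support is tested by one linear program.

**Assumption 1 (Noise).** Put $w(0)=x(0)$. The variables $w_i(t)$, $t\ge0$, are independent, centered, and independent of $A_0$. For fixed $\kappa,\alpha>0$, their densities are bounded by $\kappa$, and $\mathbb P(|w_i(t)|>y)\le\kappa\exp(-y^\alpha/\kappa)$.

The tail condition is the sub-Weibull condition of [1].

**Proposition 1.** There is $\nu=(\log p)^C$ such that every finite deterministic array $(c_{it})$ satisfies
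$$\mathbb P\Big(\Big|\sum c_{it}w_i(t)\Big|>\nu\Big(\sum c_{it}^2\Big)^{1/2}\Big)\le p^{-3}.$$

In particular, the event $\mathcal W=\{|w_i(t)|\le\nu\text{ for all }i\le p,\ t\le n\}$ has probability at least $1-(n+1)p^{-2}$. We always have $n\ge c\sqrt{\log p}$, so $\nu=n^{O(1)}$. The entries of $A_0$ are bounded in both models below. Thus, on $\mathcal W$ and for large $p$, each true row satisfies (2), and
$$|\operatorname{supp}\hat a_i|\le|\operatorname{supp}a_i|,\qquad \|X(\hat a_i-a_i)\|_2\le2\sqrt n\,e^{\sqrt n}.\tag{3}$$

We therefore need lower bounds on $\|Xu\|_2$ for sparse $u$. Let $H_n(u)$ be the $n\times p$ matrix with rows $u'A_0^t$, $0\le t<n$. Given $A_0$, the vector $Xu$ is the sum of $H_n(u)x(0)$ and a vector independent of $x(0)$. So the next bound applies to it.

**Proposition 2.** For a deterministic $H\in\mathbb R^{n\times p}$ with $n<p$, and any $y\in\mathbb R^n$, $r>0$, $d\le n$,
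$$\mathbb P(\|Hx(0)+y\|_2\le r)\le\prod_{j\le d}\frac{3\kappa r}{\sigma_j(H)}.$$

We also use an elementary anti-concentration bound.

**Proposition 3.** Let $F$ be a nonzero polynomial with integer coefficients, total degree at most $N$, and degree at most $d$ in each variable. If its variables are independent with densities bounded by $\kappa$, then $\mathbb E|F|^{-1/(2d)}\le(1+4\kappa)^N$.

## 3 Main results

### 3.1 Explosive systems

Here the network is deterministic and unknown. It may be a ring, a lattice, or any other strongly connected graph of bounded degree.

**Assumption 2.** Fix $s\ge2$ and $K,\rho>1$.

- Row $i$ of $A_0$ is supported on a set $S_i\ni i$ with $|S_i|\le s$, and each node belongs to at most $s$ of these sets. The graph with arcs $i\to j$, $j\in S_i$, is strongly connected.
- The entries on these arcs are independent, bounded in magnitude by $K$, and have densities bounded by $\kappa$.
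- Almost surely, $\|A_0^{-t}\|_2\le K\rho^{-t}$ for all $t\ge0$.

The last condition is a version of the explosiveness assumption of [1] that is uniform in $p$. For an example, take a nominal matrix on the graph with bounded entries and smallest singular value at least a constant exceeding one. Then perturb each weight uniformly in a small fixed interval.

The following lemma does the work that regularity does in fixed dimension.

**Lemma 1.** Under Assumption 2, there is a constant $C_1$ with the following property. Fix a node $i$ and an integer $k\ge m^2$ with $ms^k<p$. Put $L=\lfloor k/m^2\rfloor$ and $h=\lceil L/2\rceil$. With probability at least $1-e^{-k}$, every $m$-sparse $u$ with $\max_{j\in S_i}|u_j|\ge1$ satisfies
$$\sigma_h(H_k(u))\ge e^{-C_1k}.$$

**Theorem 1.** Suppose that Assumptions 1 and 2 hold.

(i) There are $c,C$ such that, for large $p$ and $C\sqrt{\log p}\le n\le\log p$, every row $i$ satisfies
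$$\mathbb P\Big(\operatorname{supp}\hat a_i=S_i,\ \ \|\hat a_i-a_i\|_\infty\le\rho^{-n/8}\Big)\ge1-e^{-cn}.$$

(ii) Relabel the nodes by an unknown, independent, uniformly random permutation. For each $f\in(0,1)$ there is $c_f>0$ such that, if $n\le c_f\sqrt{\log p}$, any procedure finds the supports of at least $fp$ rows with probability $o(1)$.

Thus the order $\sqrt{\log p}$ is optimal for each individual topology. By (3), computing $\hat A$ takes $O(p^{s+1})$ linear programs with high probability.

**Remark 1.** Some exceptional rows must be allowed under Assumption 2. It permits a few weights of order $1/p$, whose effect on the data over $O(\sqrt{\log p})$ steps is only $p^{-1+o(1)}$.

### 3.2 General systems

We now let the degree grow, allow stable modes, and identify every row.

**Assumption 3.** Fix $\mu\in\mathbb R$, $\rho>0$ and $K>1$. Let $s\to\infty$ with $s=p^{o(1)}$, and let
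$$A_0=\mu I+\rho B.$$
The rows of $B$ are independent. Row $i$ is built from an arbitrary unknown vector $\theta_i$ in
$$\Theta=\{\theta\in\mathbb R^s:\ \|\theta\|_2=1,\ K^{-1}\le\sqrt s\,|\theta_j|\le K\text{ for all }j\}.$$
The entries of $\theta_i$ receive independent uniform signs. They are then placed in $s$ distinct columns other than $i$, chosen uniformly at random.

Define $n\times n$ matrices $P$ (lower triangular) and $M$, and a number $D(n)$, by
$$P_{tk}=\binom tk\mu^{t-k}\rho^k\quad(0\le k\le t<n),\qquad M=I+PP',\qquad D(n)=\frac12\sum_{j>s}\log\lambda_j(M).$$
Note that $0\le\log\lambda_j(M)=O(n)$. Informally, the largest $s$ eigenvalues of $M$ are spent on the real weights of a row. The quantity $D(n)$ is the information left for locating them.

In Lemma 2 and Theorem 2 we assume
$$n\ge\sqrt{\log p},\qquad n\log n=o(s\log p).\tag{4}$$
This range includes every $n$ of order $s+\sqrt{s\log p}$.

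**Lemma 2.** Under Assumptions 1 and 3, the following hold with probability $1-o(1)$.

(a) Uniformly over $m$-sparse unit vectors $u$,
$$\log\det\big(I+H_n(u)H_n(u)'\big)\ge\log\det M-o(n^2).$$

(b) All entries of $M^{-1/2}X$ have magnitude at most $2n^3\nu$.

**Theorem 2.** Suppose that Assumptions 1 and 3 hold, and fix $\epsilon>0$.

(i) If $D(n)\ge s\log p+\epsilon n^2$, then with probability $1-o(1)$, uniformly in the $\theta_i$,
$$\operatorname{supp}\hat A=\operatorname{supp}A_0,\qquad\|\hat A-A_0\|_2\le e^{-\epsilon n/3}.$$

(ii) Let the $w_i(t)$ be standard Gaussian, and the $\theta_i$ independent and uniform on $\Theta$. Consider any procedure that lists $ps$ off-diagonal positions. With probability $1-o(1)$, the fraction of them in the support of $B$ is at most
$$\frac{D(n)}{s\log p}+\epsilon.$$

To evaluate $D(n)$, define
$$\Omega=\{z\in\mathbb C:|z|\le1\}\cup\{z\in\mathbb C:|z-\mu|\le\rho\}.$$
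The circular law suggests that the eigenvalues of $A_0$ fill the second disk, although we do not use this. Let $\operatorname{cap}\Omega$ denote logarithmic capacity.

Call $n_*$ a *sharp threshold* if two statements hold with probability $1-o(1)$ for each $\epsilon\in(0,1)$. At $n=\lceil(1+\epsilon)n_*\rceil$, the matrix $\hat A$ has the exact support and an error exponentially small in $n$. At $n=\lfloor(1-\epsilon)n_*\rfloor$, in the setting of Theorem 2(ii), any procedure finds at most a fraction $1-\epsilon$ of the support of $B$.

**Corollary 1.** Suppose that Assumptions 1 and 3 hold.

(a) If $\mu=0$ and $\rho>1$, a sharp threshold is
$$n_*=s+\sqrt{\frac{2s\log p}{\log\rho}}.$$

(b) If $|\mu|+\rho>1$, then $\operatorname{cap}\Omega>1$. If also $s=o(\log p)$, a sharp threshold is
$$n_*=\sqrt{\frac{2s\log p}{\log\operatorname{cap}\Omega}}.$$

(c) Whenever $|\mu|+\rho>1$, order $s+\sqrt{s\log p}$ steps suffice for exact support recovery. They are necessary in the setting of Theorem 2(ii).

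(d) If $|\mu|+\rho\le1$, then in that setting only a vanishing fraction of the support of $B$ can be found, for every $n$ satisfying (4).

**Remark 2.** When $s\gg\log p$, the threshold in (a) is $(1+o(1))s$. To first order this is the number of unknown weights in a row. So neither the noise nor the unknown support lengthens the experiment.

**Remark 3.** The threshold in (b) is not a function of $|\mu|+\rho$. The capacity equals $\rho$ when $\rho\ge1+|\mu|$. It tends to one as $\rho\to0$, even if $|\mu|>1$. The speedup therefore needs interaction as well as instability.

## 4 Concluding Remarks

Over short horizons, a large unstable network produces information at a rate that grows linearly in time. This reduces the identification time from order $\log p$ to order $\sqrt{\log p}$ on every strongly connected topology of bounded degree, and to order $s+\sqrt{s\log p}$ on random networks.

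Several questions remain. For growing $s$, the search in (2) is not polynomial time. When $\mu\ne0$ and $s$ is at least of order $\log p$, we determine the order of the threshold but not its constant. Stable modes on arbitrary graphs, and noise without a density, are not covered.

## References

[1] M. K. S. Faradonbeh, A. Tewari, G. Michailidis. Finite time identification in unstable linear systems. *Automatica* 96, 2018.

[2] M. Simchowitz, H. Mania, S. Tu, M. I. Jordan, B. Recht. Learning without mixing: towards a sharp analysis of linear system identification. *COLT*, 2018.

[3] T. Sarkar, A. Rakhlin. Near optimal finite time identification of arbitrary linear dynamical systems. *ICML*, 2019.

[4] Y. Zheng, G. Cheng. Finite time analysis of vector autoregressive models under linear restrictions. arXiv:1811.10197.

[5] S. Basu, G. Michailidis. Regularized estimation in sparse high-dimensional time series models. *Ann. Statist.* 43, 2015.

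[6] S. Fattahi, N. Matni, S. Sojoudi. Learning sparse dynamical systems from a single sample trajectory. arXiv:1904.09396.

[7] J. Bento, M. Ibrahimi, A. Montanari. Learning networks of stochastic differential equations. *NIPS*, 2010.

[8] J. Bento, M. Ibrahimi, A. Montanari. Information theoretic limits on learning stochastic differential equations. arXiv:1103.1689.

[9] M. Vu, A. Y. Lokhov, M. Vuffray. Symmetric linear dynamical systems are learnable from few observations. arXiv:2512.05337.

[10] J. Chen, N. Shi, X. Yue. Causal discovery from heteroscedastic stochastic dynamical systems under imperfect physical models. arXiv:2602.04907.

[11] G. Reeves, J. Xu, I. Zadik. The all-or-nothing phenomenon in sparse linear regression. arXiv:1903.05046.

[12] C.-T. Lin. Structural controllability. *IEEE Trans. Automat. Control* 19, 1974.

[13] S. Zhang, M. Cao, M. K. Camlibel. Upper and lower bounds for controllable subspaces of networks of diffusively coupled agents. *IEEE Trans. Automat. Control* 59, 2014.

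[14] F. Benaych-Georges, C. Bordenave, A. Knowles. Spectral radii of sparse random matrices. *Ann. Inst. H. Poincaré Probab. Statist.* 56, 2020.

[15] M. Rudelson, R. Vershynin. Small ball probabilities for linear images of high-dimensional distributions. *Int. Math. Res. Not.*, 2015.

[16] G. Livshyts, G. Paouris, P. Pivovarov. On sharp bounds for marginal densities of product measures. arXiv:1507.07949.

[17] T. Ransford. *Potential Theory in the Complex Plane*. Cambridge University Press, 1995.

## Appendix A. Proofs of Main Results

### A.1 Proof of Lemma 1

Throughout, we use $\|A_0\|_2\le sK$.

*Step 1: a nonzero minor.* Let $U$ be a nonempty set of at most $m$ nodes, and $v$ a node. List $U$ as $j_1,j_2,\dots$, ordered by their directed distances $\delta_1\le\delta_2\le\cdots$ to $v$. Suppose that $\delta_1+m^2\le k$.

Let $r$ be the first index with $\delta_{r+1}\ge\delta_r+m$, or $r=|U|$ if there is none. Then $\delta_r+m\le\delta_1+m^2$. Define
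$$Y=\big[(A_0^t)_{j_av}\big]_{a\le r,\ \delta_1\le t<\delta_r+m}.$$
For these $t$, we have $(A_0^t)_{j_av}=0$ when $a>r$.

We claim that some $r\times r$ minor $F_{U,v}$ of $Y$ is a nonzero polynomial in the weights. It suffices to find one choice of weights for which $Y$ has rank $r$. At each node other than $v$, give weight one to a single arc that starts a shortest path to $v$. Give the loops at $j_1,\dots,j_r$ distinct nonzero weights $\beta_1,\dots,\beta_r$. Set all other weights to zero. Then
$$\sum_t(A_0^t)_{j_av}z^t=z^{\delta_a}\prod_b(1-\beta_bz)^{-1},$$
where the product runs over the $b\le r$ for which $j_b$ lies on the chosen path from $j_a$ to $v$, endpoints included.

A nontrivial combination of these functions is nonzero. Indeed, if $a$ is the largest index present, only one term has a pole at $1/\beta_a$. Over the common denominator $\prod_{b\le r}(1-\beta_bz)$, its numerator has degree less than $\delta_r+m$. So it cannot vanish to order $\delta_r+m$ at zero, which proves the claim.

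*Step 2: the minor is rarely small.* Every walk contributing to $Y$ exceeds the distance between its endpoints by less than $m^2$. Hence it uses each arc at most $m^2$ times. Thus $F_{U,v}$ has degree at most $m^3$ in each weight, and total degree at most $mk$. Proposition 3 and Markov's inequality give
$$\mathbb P(|F_{U,v}|\le e^{-Ck})\le(1+4\kappa)^{mk}e^{-Ck/(2m^3)}.\tag{5}$$

Let $\mathcal B$ be the ball of radius $2km$ around $i$ in the undirected graph. It has at most $(2s)^{2km}$ nodes. For each nonempty $U\subset\mathcal B$ with $|U|\le m$, fix nodes $v_0,\dots,v_{L-1}$ such that the directed distance from $U$ to $v_l$ is $lm^2$. They exist because every node is reachable from $U$, while at most $ms^k<p$ nodes are within distance $k$.

There are $e^{O(k)}$ pairs $(U,v_l)$. Taking $C$ large in (5), with probability at least $1-e^{-k}$ all their minors exceed $e^{-Ck}$ in magnitude. The entries of the matrices $Y$ are at most $e^{O(k)}$, so their $r$-th singular values are then at least $e^{-O(k)}$. We work on this event.

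*Step 3: vectors without small entries.* Let $u$ have support $U$ as above, with $\eta\le|u_j|\le1$ on $U$. For each $l$, Step 2 provides $t_l\in[lm^2,(l+1)m^2)$ such that
$$|u'A_0^{t_l}e_{v_l}|\ge\eta e^{-O(k)}.$$
Moreover, $u'A_0^{t_l}e_{v_{l'}}=0$ for $l'>l$. So $H_k(u)$ has a triangular $L\times L$ submatrix with determinant at least $(\eta e^{-O(k)})^L$ in magnitude. This determinant is at most $\sigma_1^{h-1}\sigma_h^{L-h+1}$, where $\sigma_1\le e^{O(k)}$ and $L-h+1\ge L/2$. Therefore
$$\sigma_h(H_k(u))\ge\eta^2e^{-C_2k}$$
for a constant $C_2$. Enlarge $C_2$ so that $\|H_k(y)\|_2\le e^{C_2k}\|y\|_\infty$ for all $m$-sparse $y$.

*Step 4: all vectors supported in $\mathcal B$.* Let $u$ be $m$-sparse and supported in $\mathcal B$, with $\|u\|_\infty=1$. Put $\eta_0=1$ and $\eta_{a+1}=\frac12\eta_a^2e^{-2C_2k}$. One of the $m$ intervals $[\eta_{a+1},\eta_a)$, $0\le a<m$, contains no $|u_j|$. Apply Step 3 to the entries of magnitude at least $\eta_a$, and treat the others as a perturbation. This gives
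$$\sigma_h(H_k(u))\ge\eta_a^2e^{-C_2k}-\eta_{a+1}e^{C_2k}\ge\eta_m\ge e^{-C_1k}.$$

*Step 5: localization.* Let $u$ be as in the lemma. At most $m-1$ nodes of its support lie outside $S_i$. So for some $0\le l<m$, none of them has undirected distance from $i$ in $(1+2kl,\,1+2k(l+1)]$. Let $\tilde u$ be the restriction of $u$ to distances at most $1+2kl$.

The matrices $H_k(\tilde u)$ and $H_k(u-\tilde u)$ have no nonzero column in common. Hence $\sigma_h(H_k(u))\ge\sigma_h(H_k(\tilde u))$. Since $\tilde u$ is supported in $\mathcal B$ and $\|\tilde u\|_\infty\ge1$, Step 4 finishes the proof. Q.E.D. ∎

### A.2 Proof of Theorem 1

*Part (i).* Let $k=\lfloor\gamma n\rfloor$, where $\gamma>0$ is a constant satisfying $\gamma\le1/8$, $C_1\gamma\le\frac14\log\rho$ and $\gamma\log s\le\frac12$. Lemma 1 applies for large $p$, with $h\ge cn$.

Let $\mathcal U$ consist of the vectors $u$ with at most $s$ nonzero entries outside $S_i$, such that $\max_{j\in S_i}|u_j|=1$ and $\|u\|_\infty\le\rho^n$. The last $k$ rows of $H_n(u)$ form $H_k(u)A_0^{n-k}$. On the event of Lemma 1, every $u\in\mathcal U$ therefore satisfies
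$$\sigma_h(H_n(u))\ge K^{-1}e^{-C_1k}\rho^{n-k}\ge\rho^{n/2}.$$
By Proposition 2,
$$\mathbb P(\|Xu\|_2\le2\rho^{n/4}\mid A_0)\le(6\kappa\rho^{-n/4})^h\le e^{-cn^2}.\tag{6}$$

On $\mathcal W$ we have
$$\max_{t\le n}\|x(t)\|_\infty\le(n+1)(sK)^n\nu\le e^{Cn}.\tag{7}$$
Hence there is a deterministic net in $\mathcal U$, of size at most $p^se^{O(n)}$, that approximates every $Xu$ within distance one on $\mathcal W$. If $n^2$ is a sufficiently large multiple of $\log p$, a union bound in (6) shows that, with probability at least $1-e^{-cn}$, the event $\mathcal W$ holds and
$$\|Xu\|_2\ge\rho^{n/4}\quad\text{for all }u\in\mathcal U.$$

Suppose that $\Delta=\max_{j\in S_i}|\hat a_{ij}-a_{ij}|$ exceeds $\rho^{-n/8}$. Then $u=(\hat a_i-a_i)/\Delta$ belongs to $\mathcal U$. But (3) gives $\|Xu\|_2\le2\sqrt n\,e^{\sqrt n}\rho^{n/8}<\rho^{n/4}$, a contradiction.

With probability at least $1-2s\kappa\rho^{-n/8}$, all weights on $S_i$ exceed $\rho^{-n/8}$ in magnitude. Then $\operatorname{supp}\hat a_i\supset S_i$, and (3) forces equality.

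*Part (ii).* We use the following consequence of Fubini's theorem. Let $\mathcal G$ be an event. Suppose that, given any value of the support of $A_0$, the law of the data restricted to $\mathcal G$ has density at most $\Lambda$ and is carried by one fixed set of volume $V$. If every fixed answer succeeds with probability at most $\pi_0$, then every procedure satisfies
$$\mathbb P(\text{success})\le\mathbb P(\mathcal G^c)+\Lambda V\pi_0.\tag{8}$$

We may assume $n=\lfloor c_f\sqrt{\log p}\rfloor$. Take $\mathcal G=\mathcal W$. The map from noise to states has Jacobian one, so we can take $\Lambda=\kappa^{p(n+1)}$. By (7), $\Lambda V\le e^{Cpn^2}$.

Fix an answer, and select one off-diagonal arc from each proposed row that has one. By strong connectivity, every correct row has one. A node meets at most $s$ selected arcs from correct rows. So if $fp$ rows are correct, some $q=\lfloor fp/(4s)\rfloor$ selected arcs are present and vertex disjoint.

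Under a random relabeling, $q$ given disjoint pairs are all arcs with probability at most $(2s/p)^q$. Thus $\pi_0\le2^p(2s/p)^q$. The right side of (8) tends to zero when $c_f$ is small. Q.E.D. ∎

### A.3 Proof of Lemma 2

Put $\omega=K/\sqrt s$. Define $N_{k0}=B^k$, $N_{0l}=B'^l$, and
$$N_{kl}=B^{k-1}(BB'-I)B'^{\,l-1}\quad(k,l\ge1).$$
By telescoping,
$$B^kB'^l=\sum_{j=0}^{\min(k,l)}N_{k-j,l-j}.\tag{9}$$
We need two properties of $B$.

**Proposition 4.** Let $n=o(s\log p)$ and $\varepsilon_L=\max(\omega^{3L/4},p^{-1/400})$. With probability $1-o(1)$, all entries of $N_{kl}$ have magnitude at most $\varepsilon_{k+l}$, for all $0\le k,l\le n$ with $k+l\ge1$.

**Proposition 5.** With probability $1-o(1)$, every $m$-sparse unit vector $u$ satisfies $\|B'u\|_2^2\ge1/2$.

Let $\mathcal E$ be the event that both conclusions hold. Note that
$$m\sum_{k,l\le n,\ k+l\ge3}\varepsilon_{k+l}=O\big(s^{-1/8}+sn^2p^{-1/400}\big)=o(1).\tag{10}$$

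*Part (a).* Let $G=[u'B^kB'^lu]_{0\le k,l<n}$. The binomial theorem gives $H_n(u)H_n(u)'=PGP'$. Let $J$ be the $n\times n$ lower shift, and put $\gamma_{kl}=u'N_{kl}u$. By (9),
$$G=\sum_{k,l<n}\gamma_{kl}J^kJ'^l.$$
On $\mathcal E$ we have $|\gamma_{kl}|\le m\varepsilon_{k+l}$ for $k+l\ge1$. By (10), the terms with $k+l\ge3$ have total norm $o(1)$.

The other terms differ in at most four rows from a circulant matrix with eigenvalues $f(2\pi j/n)$, where
$$f(\phi)=\|B'u\|_2^2+2\gamma_{10}\cos\phi+2\gamma_{20}\cos2\phi.$$
This is a polynomial of degree at most two in $\cos\phi$. Its maximum is at least its mean, which is at least $1/2$.

Fix a small $\delta>0$. By Lagrange interpolation at three points, the values of $\cos\phi$ with $|f|\le\delta$ form a set of measure $O(\sqrt\delta)$. The corresponding $\phi$ form at most four arcs, of total length $O(\delta^{1/4})$. By Weyl's inequalities for singular values, $G$ has at most $r=O(\delta^{1/4}n+1)$ eigenvalues below $\delta/2$.

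Let $\Pi$ project onto their eigenvectors. Then $G\succeq\frac\delta2(I-\Pi)$, so
$$I+PGP'\succeq\tfrac\delta2(M-P\Pi P').$$
All eigenvalues of $M-P\Pi P'$ are at least one, and its $j$-th eigenvalue is at least $\lambda_{j+r}(M)$. Consequently,
$$\log\det(I+PGP')\ge\log\det M-r\log\lambda_1(M)-n\log(2/\delta).$$
Since $\log\lambda_1(M)=O(n)$ and $\delta$ is arbitrary, (a) holds on $\mathcal E$.

*Part (b).* Identify $q\in\mathbb R^n$ with the polynomial $q(z)=\sum_tq_tz^t$. Parseval's identity gives
$$q'Mq=\frac1{2\pi}\int_0^{2\pi}\big(|q(e^{i\phi})|^2+|q(\mu+\rho e^{i\phi})|^2\big)\,d\phi.$$
Write $\|q\|_\Omega$ for the maximum of $|q|$ on $\Omega$. Applying Cauchy–Schwarz to the Taylor coefficients on each disk yields
$$n^{-1}\|q\|_\Omega^2\le q'Mq\le2\|q\|_\Omega^2.\tag{11}$$

Let $q^{[\tau]}(z)=\sum_{t\ge\tau}q_tz^{t-\tau}$. Cauchy's estimate gives $|q_t|\le\|q\|_\Omega$. It follows that $\|q^{[\tau]}\|_\Omega\le n\|q\|_\Omega$. For $|z|\le1$ this is immediate. For $|z|>1$, write $q^{[\tau]}(z)=z^{-\tau}\big(q(z)-\sum_{t<\tau}q_tz^t\big)$.

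By (1),
$$\sum_{t<n}q_tx_j(t)=\sum_{\tau<n}e_j'q^{[\tau]}(A_0)w(\tau).\tag{12}$$
Expand $q^{[\tau]}(\mu I+\rho B)$ in powers of $B$. By Cauchy's estimate on the second disk, its coefficients are at most $n\|q\|_\Omega$. On $\mathcal E$, (9) gives $\|B'^ke_j\|_2\le2$ for $k\le n$.

So the noise coefficients in (12) have Euclidean norm at most $2n^{5/2}\|q\|_\Omega\le2n^3(q'Mq)^{1/2}$. Let $q$ range over the columns of $M^{-1/2}$, and apply Proposition 1 to the resulting $np$ sums. Q.E.D. ∎

### A.4 Proof of Theorem 2

*Part (i).* The hypothesis implies $n>s$. Since $D(n)=O(n^2)$, it also implies $\log p=O(n^2/s)=o(n^2)$.

Condition on a matrix $A_0$ for which $\mathcal E$ holds, and put $R=e^{\epsilon n/2}$. Fix a row $i$ and a set $T$ of $s+1$ columns. Let $\mathcal V$ be the span of $a_i$ and $\{e_j:j\in T\}$. It has dimension $d\le s+2$, and its elements are $m$-sparse.

Apply Proposition 2 to the singular values of $H_n(u)$ that exceed one. By Lemma 2(a), each $u\in\mathcal V$ with $\frac12\le\|u\|_2\le\frac32$ satisfies
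$$\mathbb P(\|Xu\|_2\le2R)\le\pi_1:=\exp\Big(\frac{\epsilon n^2}2-\frac12\log\det M+o(n^2)\Big).$$
Let $\mathcal Z$ be the set of such $u$ with $\|Xu\|_2\le2R$. Its expected $d$-dimensional volume is at most $3^d\pi_1$.

On the event of Lemma 2(b), the $j$-th singular value of the restriction of $X$ to $\mathcal V$ is at most
$$\Lambda_j=2n^3\nu\sqrt{nm}\,\lambda_j(M)^{1/2},$$
where we put $\lambda_j(M)=1$ for $j>n$. Suppose that a unit vector $u_0\in\mathcal V$ has $\|Xu_0\|_2\le R$. Then $\mathcal Z$ contains the box centered at $u_0$ with side lengths $1/(d\Lambda_j)$ along the right singular vectors.

By Markov's inequality, the probability that such a $u_0$ exists and the event of Lemma 2(b) holds is at most
$$3^d\pi_1\prod_{j\le d}(d\Lambda_j)\le\exp\Big(\frac{\epsilon n^2}2-D(n)+o(n^2)\Big).$$
Here the polynomial factors contribute $O(n\log n)$ to the exponent, and the eigenvalues with indices $s+1,s+2$ contribute $O(n)$.

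There are at most $p^{s+2}$ pairs $(i,T)$, so the sum of these probabilities is at most $\exp(-\epsilon n^2/2+o(n^2))$. By (3), each $\hat a_i-a_i$ lies in one of the spaces $\mathcal V$. Hence, with probability $1-o(1)$,
$$\max_i\|\hat a_i-a_i\|_2\le2\sqrt n\,e^{\sqrt n-\epsilon n/2}.\tag{13}$$

This is smaller than every nonzero entry of $A_0$. By (3), the supports agree. Chernoff's bound shows that all columns of $A_0$ have $O(s+\log p)=O(n^2)$ nonzero entries, with probability $1-o(1)$. So $\|\hat A-A_0\|_2$ is at most $O(n)$ times (13), which proves (i).

*Part (ii).* Let $S_i$ now denote the support of row $i$ of $B$, and $X_i$ the corresponding $n\times s$ submatrix of $X$. Let $d$ be the smaller of $s-2$ and the number of singular values of $P$ that are at least one. Put $Q=\prod_{j\le d}\sigma_j(P)$. Since $\lambda_j(M)=1+\sigma_j(P)^2$,
$$\tfrac12\log\det M-\log Q\le D(n)+O(n).\tag{14}$$

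First, we show that with probability $1-o(1)$, all but $p^{2/3}$ rows satisfy
$$\prod_{j\le d}\sigma_j(X_i)\ge\frac{Q}{25^sp}.\tag{15}$$

Expose row $i$, then the rows in $S_i$, and then the rows to which they point. A union bound shows that, except with probability $O(s^4/p)$, the $S_i\times S_i$ blocks of $N_{kl}$ vanish for $k+l\in\{1,2\}$. Suppose that they vanish and $\mathcal E$ holds. By (9) and (10), the Gram matrix of $\{B'^ke_j:k<n,\ j\in S_i\}$ is
$$\sum_{k,l<n}J^kJ'^l\otimes(N_{kl})_{S_i\times S_i}\succeq\tfrac12I.$$

Write $X_i=P\Xi+Y$, where $\Xi_{kj}=e_j'B^kx(0)$ and $Y$ is independent of $x(0)$ given $A_0$. Let $f_1,\dots,f_d$ be the leading left singular vectors of $P$. Form the $d\times d$ matrix
$$Z=\big[\sigma_a(P)^{-1}f_a'X_ie_b\big]_{a,b\le d}.$$
Given $A_0$, its entries are jointly Gaussian with covariance at least $I/2$. So $Z$ has the law of a matrix of independent $N(0,1/2)$ entries plus an independent matrix. Conditioning on the latter, Proposition 3 gives $\mathbb E[\,|\det Z|^{-1/2}\mid A_0]\le5^s$.

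The left side of (15) is at least $Q|\det Z|$. Thus, on $\mathcal E$, a given row violates (15) with probability at most $p^{-1/2}+O(s^4/p)$. Markov's inequality proves the claim.

Next, we apply (8). Let $\mathcal G$ be the intersection of $\mathcal W$, the event of Lemma 2(b), and the event that (15) fails for at most $p^{2/3}$ rows. The last two are determined by the data and the supports. On $\mathcal G$, (1) also gives $\|x(n)\|_\infty\le se^{O(n)}$. By (4), the data then lie in a fixed set of volume
$$V=\exp\Big(p\big[\tfrac12\log\det M+o(s\log p)\big]\Big).$$

Put $y_i=(x_i(t+1)-\mu x_i(t))_{t<n}$. The standard Gaussian density is at most one. Hence, given the supports, the density of the data restricted to $\mathcal W$ is at most
$$\prod_i\mathbb P_\theta\big(\|y_i-\rho X_i\theta\|_2\le\sqrt n\,\nu\big),\tag{16}$$
where the data are fixed and $\theta$ is uniform on $\Theta$.

The set $\Theta$ has normalized spherical measure at least $c^s$. Indeed, for a standard Gaussian vector $g$, it contains $g/\|g\|_2$ whenever all $|g_j|$ lie in $[1,K]$. The projection of the uniform spherical measure onto $d\le s-2$ dimensions has density
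$$\frac{\Gamma(s/2)}{\pi^{d/2}\Gamma((s-d)/2)}(1-\|z\|_2^2)^{(s-d-2)/2}\le s^{d/2}$$
on the unit ball. Projecting onto the leading right singular vectors of $X_i$ therefore bounds factor $i$ of (16) by
$$C^s\prod_{j\le d}\frac{2\sqrt{sn}\,\nu}{\rho\,\sigma_j(X_i)}.$$

For rows satisfying (15), this is at most $Q^{-1}e^{o(s\log p)}$. For the other rows, use the bound one, and note that $p^{2/3}\log Q=o(p)$. So we can take $\Lambda=Q^{-p}e^{o(ps\log p)}$. By (14),
$$\Lambda V\le\exp\big(p[D(n)+o(s\log p)]\big).$$

Finally, let $f=D(n)/(s\log p)+\epsilon$, and assume $f\le1$, since otherwise there is nothing to prove. A fixed list of $ps$ positions contains at least $fps$ correct ones with probability at most
$$\pi_0=2^{ps}\Big(\frac s{p-1}\Big)^{fps}=\exp\big(-(f-o(1))ps\log p\big).$$
The right side of (8) tends to zero. Q.E.D. ∎

### A.5 Proof of Corollary 1

If $\mu=0$ and $\rho>1$, then $M=\operatorname{diag}(1+\rho^{2t})_{t<n}$. Hence
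$$D(n)=\tfrac12(n-s)_+^2\log\rho+O(n).$$
At $n=\lceil(1+\epsilon)n_*\rceil$, we have $(n-s)^2\ge(n_*-s)^2+\epsilon^2n_*^2$. At $n=\lfloor(1-\epsilon)n_*\rfloor$, we have $(n-s)_+\le(1-\epsilon)(n_*-s)$. Since $(1-\epsilon)^2<1-\epsilon$, Theorem 2 gives (a).

For general $\mu$, let $T_t$ be the minimum of $\|q\|_\Omega$ over monic polynomials of degree $t$. By the symmetry of $\Omega$, real coefficients suffice. The Fekete–Szegő theorem [17, Section 5.5] states that $T_t^{1/t}\to\operatorname{cap}\Omega$.

By Gram–Schmidt, $\det M$ is the product over $t<n$ of the minimum of $q'Mq$ over real monic $q$ of degree $t$. By (11), that minimum lies between $T_t^2/n$ and $2T_t^2$. Therefore
$$\frac{n^2}2\log\operatorname{cap}\Omega-O(sn)-o(n^2)\le D(n)\le\frac{n^2}2\log\operatorname{cap}\Omega+o(n^2).\tag{17}$$

Suppose that $|\mu|+\rho>1$. Since $\Omega$ contains the unit disk, its capacity is at least one. If it were one, the uniform measure on the unit circle would be an equilibrium measure of $\Omega$. By Frostman's theorem [17, Section 3.3], its potential $\max(\log|z|,0)$ would vanish on $\Omega$ outside a polar set. This is impossible, because $\Omega$ contains an open set outside the unit disk. Hence $\operatorname{cap}\Omega>1$.

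If $s=o(\log p)$ and $n$ has order $\sqrt{s\log p}$, then $sn=o(n^2)$. So (17) and Theorem 2 give (b).

For (c), (17) shows that Theorem 2(i) applies when $n$ is a large constant multiple of $s+\sqrt{s\log p}$. Conversely, let $n$ be the integer part of $\max\big(s,\sqrt{s\log p/\log\operatorname{cap}\Omega}\big)$. Since $D(s)=0$, (17) gives $D(n)\le(\frac12+o(1))s\log p$. Theorem 2(ii) then excludes exact recovery.

For (d), every row of $P$ has $\ell_1$ norm at most one. Hadamard's inequality gives $\det M\le2^n$. Hence $D(n)\le n=o(s\log p)$. Q.E.D. ∎

## Appendix B. Proofs of Auxiliary Results

### B.1 Proof of Proposition 1

The tail bound gives $\|w_i(t)\|_{L^q}\le Cq^{1/\alpha}$ for $q\ge2$. By symmetrization and the inequalities of Khintchine and Minkowski, the $L^q$ norm of the sum is at most $Cq^{1/2+1/\alpha}(\sum c_{it}^2)^{1/2}$. Take $q=3\log p$, and apply Markov's inequality at $e$ times this bound. Q.E.D. ∎

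### B.2 Proof of Proposition 2

By [16, Theorem 1.1], which sharpens [15], the orthogonal projection of $x(0)$ onto any subspace of dimension $d<p$ has density at most $(\sqrt2\kappa)^d$. Project onto the leading $d$ right singular vectors of $H$. The event confines coordinate $j$ of this projection to an interval of length $2r/\sigma_j(H)$. Q.E.D. ∎

### B.3 Proof of Proposition 3

We use induction on $N$. A nonzero constant polynomial has magnitude at least one. Otherwise, choose a variable $y$ of degree $k\in[1,d]$. Its leading coefficient $F_1$ is a nonzero integer polynomial in the other variables, of total degree at most $N-1$.

Given the other variables, almost surely $F=F_1\prod_{j\le k}(y-z_j)$ for some complex $z_j$. For every complex $z$,
$$\mathbb E|y-z|^{-1/2}\le1+\kappa\int_{-1}^1|t|^{-1/2}\,dt=1+4\kappa.$$
Hölder's inequality gives $\mathbb E_y|F|^{-1/(2d)}\le(1+4\kappa)|F_1|^{-1/(2d)}$, which completes the induction. Q.E.D. ∎

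### B.4 Proof of Proposition 4

Fix $i,j,k,l$. Put $L=k+l\ge1$ and $\varepsilon=\varepsilon_L$, and define
$$r=\Big\lceil\frac{24\log p}{\log(1/\varepsilon)}\Big\rceil\ge9600,\qquad\ell=2rL.$$

Regard ordered pairs of distinct nodes as the edges of a multigraph, so that $(v,v')$ and $(v',v)$ are different edges. The matrix $BB'-I$ is the off-diagonal part of $BB'$. Hence $(N_{kl})_{ij}$ is a sum over walks from $i$ to $j$, with $k$ forward steps followed by $l$ backward steps, that never use an edge twice in succession.

*Contribution of a shape.* Expand the $2r$-th moment over $2r$-tuples of these walks. By sign symmetry, only tuples using every edge at least twice contribute. Suppose that their union has $g$ edges and $v$ vertices. Put
$$\chi=g-v+1\ge0,\qquad\xi=\ell-2g\ge0.$$

For $h\le s$ distinct positions in one row, Maclaurin's inequality bounds the expected product of the squared entries by
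$$\frac{(s)_h}{s^h\,(p-1)_h}\le(p-1)^{-h},$$
where $(\cdot)_h$ is a falling factorial. For $h>s$ the product is zero. So a tuple contributes at most $\omega^\xi(p-1)^{-g}$.

A *shape* is a class of tuples under relabelings that fix $i$ and $j$. It has at most $(p-1)^{v-1}$ members, so it contributes at most $\omega^\xi(p-1)^{-\chi}$.

*Number of shapes.* All vertices except possibly $i,j$ have degree at least two. Call $i$, $j$, and the vertices of degree at least three *branch vertices*. Since $\sum(\deg-2)=2\chi-2$, there are at most $2\chi+2$ of them. They divide the graph into $q\le3\chi+1$ chains, whose interior vertices have degree two.

A walk that enters a chain traverses all of it. So each chain has length at most $L$, and
$$\xi\ge(2r-6\chi-2)_+L.\tag{18}$$

The endpoints and lengths of the chains can be chosen in $\ell^{O(\chi+1)}$ ways. Concatenate the $2r$ walks, reversing every second one. This gives a closed walk along chains, starting at $i$, and that walk determines the shape.

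To count these closed walks, put $z=1/(4\sqrt q)$. Give weight $z$ to chains of length one, and weight $z^2$ to the others. Chains of length one are not loops, and at most two of them join a given pair of vertices. Their adjacency matrix thus has Frobenius norm at most $2\sqrt q$. The adjacency matrix of the longer chains, with loops counted twice, has norm at most $2q$. So the weighted adjacency matrix has norm at most
$$2z\sqrt q+2qz^2=5/8.$$
Consequently, all closed walks from $i$ have total weight at most $3$.

Suppose that chain $a$ has length $l_a$ and is traversed $m_a\ge2$ times. Then $\sum_a(m_a-2)l_a=\xi$, so the walk has weight at least $z^{\xi+4q}$. There are therefore at most $3(4\sqrt q)^{\xi+4q}$ relevant walks. We obtain
$$\mathbb E(N_{kl})_{ij}^{2r}\le\sum_{\chi,\xi}\ell^{O(\chi+1)}(p-1)^{-\chi}\big(4\omega\sqrt{3\chi+1}\big)^\xi,\tag{19}$$
where $\xi\le\ell$ satisfies (18).

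*Summation.* Put $\tau=\varepsilon^{7/(6L)}<1$. The inequality $y\le e^{y^2/2}$ gives
$$\big(4\omega\sqrt{3\chi+1}\big)^\xi\le\tau^\xi\exp\big(8(3\chi+1)\omega^2\ell/\tau^2\big).$$
We claim that $\ell=p^{o(1)}$ and $\omega^2\ell/\tau^2=o(\log p)$, uniformly in $L\le2n$. There are two cases.

- If $\varepsilon=\omega^{3L/4}$ or $L\le\log p$, then $\ell=O(\log p)$. Also $\tau\ge\omega^{7/8}$, so $\omega^2/\tau^2\le\omega^{1/4}=o(1)$.
- Otherwise, $r=9600$ and $\tau\ge e^{-1}$. Then $\ell=O(n)$ and $\omega^2\ell/\tau^2=O(n/s)=o(\log p)$.

For large $p$, (18) and (19) now give
$$\mathbb E(N_{kl})_{ij}^{2r}\le p^{1/2}\sum_{\chi\ge0}p^{-\chi/2}\,\varepsilon^{\frac76(2r-6\chi-2)_+}.$$
If $\chi\le r/50$, the exponent of $\varepsilon$ is at least $2r+r/6$, and $\varepsilon^{r/6}\le p^{-4}$. The terms with $\chi>r/50$ sum to at most $2p^{-r/100}\le2\varepsilon^{2r}p^{-48}$.

The moment is therefore at most $4p^{-7/2}\varepsilon^{2r}$. Markov's inequality and a union bound over the $p^2(n+1)^2$ choices of indices finish the proof. Q.E.D. ∎

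### B.5 Proof of Proposition 5

Fix a set $U$ of $h\le m$ rows, and draw their columns one at a time. Call a draw a *repeat* if its column has already appeared. Each draw is a repeat with conditional probability at most $2ms/p$. The probability that some such $U$ has at least $2|U|$ repeats is therefore at most
$$\sum_{h\ge1}p^h(ms)^{2h}(2ms/p)^{2h}=o(1).$$
Assume that this does not happen. In particular, any two rows share at most three columns.

Let $U=\operatorname{supp}u$, and let $d_j$ be the number of rows in $U$ that use column $j$. Then $\sum_j(d_j-1)_+\le2m$. Keep the rows in $U$, delete the columns with $d_j>\sqrt s+1$, and call the resulting matrix $\tilde B$.

At most $2m/\sqrt s$ columns are deleted. So the diagonal entries of $\tilde B\tilde B'$ are at least $1-2m\omega^2/\sqrt s=1-o(1)$. Its off-diagonal part has squared Frobenius norm at most
$$3\omega^4\sum_{j:\,d_j\le\sqrt s+1}d_j(d_j-1)\le6m\omega^4(\sqrt s+1)=o(1).$$
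Hence $\|B'u\|_2^2\ge\lambda_{\min}(\tilde B\tilde B')\ge1-o(1)$, uniformly in $u$. Q.E.D. ∎
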